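# How Many Scientists Does a ∀∃ Theory Need?

Claude

*Autonomous unpublished manuscript*

In the inductive logic of Martin and Osherson [13], a scientist may say more than he was asked. A conjecture counts as correct whenever it is consistent and implies the right answer. One scientist can therefore work on many problems at once. So fix a background theory, and consider all the solvable partitions of its models. Can one scientist solve them all? If not, how many scientists does it take, and how many problems does it take to overwhelm any one of them?

We answer these questions for theories with $\forall\exists$ axioms, when the data are basic formulas and scientists need not be computable. There are exactly three cases. The number of scientists needed is $1$, the dominating number $\mathfrak d$, or the cardinality $\mathfrak c$ of the continuum. In the last two cases, the least number of solvable problems with no common solver is, respectively, the bounding number $\mathfrak b$ and $\aleph_1$. Abelian groups, fields, and groups exemplify the three cases. In particular, ZFC does not decide whether every $\aleph_1$ solvable problems about fields have a common solver.

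Here is the plan. Section 1 recalls the paradigm and makes the questions precise. Section 2 describes the solvable problems over a $\forall\exists$ theory. The main theorem appears in Section 3, and Section 4 applies it to algebra and to pure logic. Section 5 shows that the $\forall\exists$ hypothesis cannot be dropped. Proofs are collected in Section 6.

## 1. Setting

### 1.1. The paradigm

We follow [13]. The language is first-order and countable, with identity and with nonlogical vocabulary **Sym**. Predicates and function symbols have positive arity. Structures are countable, and $MOD(T)$ is the class of models of $T$.

An *environment* for a structure $\mathcal S$ is an infinite list, possibly with pauses, of exactly the basic formulas (atomic or negated atomic) that hold in $\mathcal S$ under some fixed mapping of the variables onto its domain. $SEQ$ is the countable set of finite initial segments of environments. For any sequence $e$, we write $e[k]$ for its initial segment of length $k$. Concatenation is denoted by $*$.

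A *proposition* is a nonempty class of structures. A *problem* is a nonempty collection of disjoint propositions, called its *cells*. A *scientist* is a partial mapping $\Psi$ of $SEQ$ into classes of structures. We say that $\Psi$ *solves* proposition $P$ just in case for every environment $e$ for a member of $P$, we have $\emptyset\ne\Psi(e[k])\subseteq P$ for cofinitely many $k$. To solve a problem is to solve each of its cells. Since $SEQ$ is countable, no scientist solves uncountably many pairwise disjoint propositions.

(1) CONVENTION: $T$ is always a consistent set of sentences. A problem is *over* $T$ just in case the union of its cells is $MOD(T)$. We call $T$ a $\forall\exists$ *theory* just in case it is equivalent to a set of $\forall\exists$ sentences.

The solvable problems over $T$ are those of form $(T,\{P_0,P_1,\dots\})$ in [13, §5.3]. An example is the classification of fields by their characteristic. Their cells are closed under isomorphism, so there is no set-theoretic obstacle to counting them.

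### 1.2. Two numbers

(2) DEFINITION:

(a) $\mathit{staff}(T)$ is the least cardinality of a set of scientists such that every solvable problem over $T$ is solved by one of them.

(b) $\mathit{overload}(T)$ is the least cardinality of a family of solvable problems over $T$ such that no one scientist solves them all. It is $\infty$ if there is no such family.

(c) A scientist is *universal* for $T$ just in case he solves every solvable problem over $T$.

Countable workloads present no difficulty.

(3) LEMMA: For every $T$, $\mathit{overload}(T)\ge\aleph_1$.

So our questions concern uncountable families of problems, and this separates them from the closest earlier work. The methods of Osherson, Stob and Weinstein [15, 16] are universal in another sense, since they are told which problem to work on. Kelly and Glymour [10] study simultaneous convergence on a set of sentences, hence on countably many questions. The characterizations of solvability in [1, 2, 13] treat one problem at a time.¹

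¹ A cousin of our question in real analysis is whether one sequence of sample points serves to recover many Baire class one functions [7, 12].

We need two cardinals from set theory [4]. For $f,g\in N^N$, write $f\le^*g$ if $f(k)\le g(k)$ for cofinitely many $k$. A set of functions is *bounded* if it has a $\le^*$-upper bound, and *dominating* if every function is $\le^*$ one of its members. The least size of an unbounded set is $\mathfrak b$, and the least size of a dominating set is $\mathfrak d$. Always $\aleph_1\le\mathfrak b\le\mathfrak d\le\mathfrak c$. If ZFC is consistent, it decides neither $\aleph_1<\mathfrak b$ nor $\mathfrak d<\mathfrak c$.

## 2. Solvable problems over a ∀∃ theory

### 2.1. Blocks

(4) NOTATION: Fix an enumeration $\varepsilon_0,\varepsilon_1,\dots$ of the $\exists$ sentences.

(a) $\mathcal S\le\mathcal U$ means that every $\exists$ sentence true in $\mathcal S$ is true in $\mathcal U$. We write $\mathcal S\le^n\mathcal U$ if this holds for the sentences $\varepsilon_i$ with $i<n$, and $\mathcal S\approx\mathcal U$ if $\mathcal S\le\mathcal U\le\mathcal S$.

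(b) ${\downarrow}\mathcal S=\{\mathcal U\in MOD(T)\mid\mathcal U\le\mathcal S\}$ and $[\mathcal S]=\{\mathcal U\in MOD(T)\mid\mathcal U\approx\mathcal S\}$.

(c) For $\sigma\in SEQ$, $\exists\sigma$ is the existential closure of the conjunction of the formulas in $\sigma$. We say that $\sigma$ is *for* $\mathcal S$ if $\mathcal S\models\exists\sigma$, or equivalently, if $\sigma$ begins an environment for $\mathcal S$.

Observe that if $e$ is an environment for $\mathcal S$, then an $\exists$ sentence is true in $\mathcal S$ iff some $\exists e[k]$ implies it.

Our basic tool is a locking lemma in the tradition of [5] and [13, Lemma (29)]. Over a $\forall\exists$ theory, the lock need not mention an assignment.

(5) LEMMA: Let $\mathcal S$ be a model of the $\forall\exists$ theory $T$, and let $X\subseteq SEQ$. Suppose that every environment for a member of ${\downarrow}\mathcal S$ has only finitely many initial segments in $X$. Then there is $\sigma$ for $\mathcal S$ such that no $\tau\supseteq\sigma$ for $\mathcal S$ belongs to $X$.

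(6) DEFINITION: A *block* is a class of form $MOD(T\cup\{\varphi\}\cup U)$, where $\varphi$ is an $\exists$ sentence and $U$ is a set of $\forall$ sentences.

(7) PROPOSITION: A problem over a $\forall\exists$ theory is solvable if and only if it is countable and each of its cells is a countable union of blocks.²

² This is the counterpart of the characterization by locally closed sets in [1]. It fails for arbitrary $T$. Among total orders with exactly one endpoint, "least or greatest?" is solvable [13, Proposition (57)], although all such orders satisfy the same $\exists$ sentences. The example also shows that Corollary (63) of [13] needs a hypothesis on $T$. We do not use that corollary.

It follows that there are at most $\mathfrak c$ solvable problems over a $\forall\exists$ theory. It also follows that every nonempty block is a cell of one of them, since its complement in $MOD(T)$ is a countable union of blocks.

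In particular, a universal scientist must solve ${\downarrow}\mathcal S$ for every model $\mathcal S$ of $T$. He must eventually affirm each true $\exists$ sentence, and yet from some moment on he must affirm no false one.³

³ Compare language generation in the limit [11], where the learner's working hypotheses eventually fall inside the true language. In [11] there are countably many possible worlds.

### 2.2. Atoms

Some models posit no more than they must in order to accommodate a given observation.

(8) DEFINITION: Let $\varphi$ be an $\exists$ sentence. A model $\mathcal C$ of $T\cup\{\varphi\}$ is *frugal for* $\varphi$ just in case every member of ${\downarrow}\mathcal C$ that satisfies $\varphi$ belongs to $[\mathcal C]$. It is *frugal* if it is frugal for some $\varphi$. In this case $[\mathcal C]$ is an *atom* of $T$.

Atoms are blocks, and distinct atoms are disjoint. By the next lemma, every nonempty block includes one.

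(9) LEMMA:

(a) If $\varphi$ is an $\exists$ sentence and $\mathcal S\models T\cup\{\varphi\}$, then some member of ${\downarrow}\mathcal S$ is frugal for $\varphi$.

(b) If $T$ has uncountably many atoms then it has $\mathfrak c$ of them.

## 3. Characterization

### 3.1. Snares

An uncountable supply of atoms plainly rules out a universal scientist. There is also a subtler obstacle. Nature imitates a frugal model until the scientist commits to it. Then she withholds forever something that exists in that model, and begins to imitate another. If she can keep this up, the scientist posits too much infinitely often. In the following definition, $f(k)$ measures the quality of her $k$th imitation.

(10) DEFINITION: A *snare* for $T$ consists of frugal models $\mathcal C_s$, one for each finite sequence $s$ of natural numbers, and models $\mathcal S_f$ of $T$, one for each $f\in N^N$, such that for every $f$:

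(a) for all $k$, $\mathcal C_{f[k]}\le^{f(k)}\mathcal S_f$ but $\mathcal C_{f[k]}\not\le\mathcal S_f$;

(b) every $\exists$ sentence true in $\mathcal S_f$ is true in $\mathcal C_{f[k]}$ for cofinitely many $k$.

### 3.2. The trichotomy

These are the only obstacles, and they determine both numbers.

(11) THEOREM: Let $T$ be a $\forall\exists$ theory.

(a) If $T$ has countably many atoms and no snare, then $\mathit{staff}(T)=1$ and $\mathit{overload}(T)=\infty$.

(b) If $T$ has countably many atoms and a snare, then $\mathit{staff}(T)=\mathfrak d$ and $\mathit{overload}(T)=\mathfrak b$.

(c) If $T$ has uncountably many atoms, then $\mathit{staff}(T)=\mathfrak c$ and $\mathit{overload}(T)=\aleph_1$.

See Section 6.4 for the proof.⁴ The scientists it supplies in cases (a) and (b) all follow one method. They differ only in how much confirmation they demand before announcing a given atom.

⁴ Our extraction of a snare is modeled on the proof that an unbounded analytic set of functions contains the branches of a superperfect tree [9].

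## 4. Examples

Groups are taken in the vocabulary of product, inverse and identity. Rings and fields are taken in the vocabulary $\{0,1,+,-,\cdot\}$.

(12) THEOREM: The following values hold.

| | $T$ | $\mathit{staff}(T)$ | $\mathit{overload}(T)$ |
|---|---|---|---|
| (a) | any set of $\forall$ sentences in a finite vocabulary whose finitely generated models are finite | $1$ | $\infty$ |
| (b) | abelian groups | $1$ | $\infty$ |
| (c) | commutative rings | $\mathfrak d$ | $\mathfrak b$ |
| (d) | fields | $\mathfrak d$ | $\mathfrak b$ |
| (e) | groups | $\mathfrak c$ | $\aleph_1$ |

Line (a) covers graphs, orders and Boolean algebras.⁵ The snare for fields rests on the scarcity of quadratic points on curves of high genus.

⁵ This easy case is close to Selivanov's observation that $\Delta^0_2$ subsets of an algebraic domain are approximated by finite elements [18].

(13) COROLLARY: If ZFC is consistent, it decides neither of the following statements.

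(a) Every family of $\aleph_1$ solvable problems over the theory of fields has a common solver.

(b) Fewer than $\mathfrak c$ scientists suffice to solve all solvable problems over the theory of fields.

Independence results are known in statistical learning [3]. Here they arise for convergence in the limit, over one of the most familiar first-order theories.

When there is no background theory at all, the vocabulary decides the matter.

(14) THEOREM: Let $T=\emptyset$.

(a) If **Sym** is finite and has no function symbols (constants are allowed), then case (11)a obtains.

(b) If **Sym** consists of one unary function symbol and finitely many constants, then case (11)b obtains.

(c) For every other choice of **Sym**, case (11)c obtains.

## 5. Beyond ∀∃ theories

Does the trichotomy extend to every theory? ZFC cannot prove that it does. To see this we need one more cardinal.

(15) DEFINITION: Let $D_0,D_1,\dots$ be nonempty finite sets. A set $F\subseteq\prod_mD_m$ is *localized* just in case there are sets $\phi(m)\subseteq D_m$ with $card(\phi(m))\le m$ such that each $x\in F$ satisfies $x(m)\in\phi(m)$ for cofinitely many $m$. The least size of a set that is not localized, over all choices of the $D_m$, is denoted $\mathrm{minLc}$.

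This cardinal is uncountable. Pawlikowski [17, Lemma 2.2 and Theorem 2.4] proved that $\mathfrak b=\aleph_1<\mathrm{minLc}=\mathfrak c=\aleph_2$ is consistent relative to ZFC. See also [6, §1], whose notation we use.

(16) THEOREM: There is a theory $T^*$, consisting of $\forall\exists$ sentences and a single $\exists\forall$ sentence, such that $\mathrm{minLc}\le\mathit{overload}(T^*)\le\mathfrak c$.

In Pawlikowski's model, $\mathit{overload}(T^*)$ is thus none of $\aleph_1$, $\mathfrak b$, $\infty$. We leave open which cardinals arise from arbitrary theories.

## 6. Proofs

Notice that a solvable problem has a solver that is total and conjectures only its cells. Just replace each nonempty subclass of a cell by that cell, and announce a fixed cell in all other cases.

### 6.1. Proof of Lemmas (3) and (5)

*Proof of (3):* For $n\in N$, let $\Psi_n$ be such a solver for the problem $\mathbf P_n$ over $T$. Put $\Psi(\sigma)=\bigcap_{n\le m}\Psi_n(\sigma)$, where $m\le length(\sigma)$ is greatest such that the intersection is nonempty. Fix $n$ and an environment for $\mathcal S\models T$. Eventually $\Psi_0,\dots,\Psi_n$ all announce the cells containing $\mathcal S$. From then on $m\ge n$, so $\Psi$ is correct about $\mathbf P_n$. ■

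*Proof of (5):* Suppose there is no such $\sigma$. Enumerate the following tasks for a sequence of formulas.

(i) Given an atomic formula, include it or its negation.

(ii) Given a term $t$, include $t=v$ for some variable $v$.

(iii) Given an axiom $\forall\bar x\exists\bar y\,\chi$ of $T$, with $\chi$ quantifier-free, and given variables $\bar v$, include basic formulas that imply $\chi(\bar v,\bar w)$ for some variables $\bar w$.

Every environment for $\mathcal S$ completes each task at a finite stage. So we can choose a strictly increasing chain $\sigma_0\subset\sigma_1\subset\cdots$ of members of $X$, all for $\mathcal S$, such that $\sigma_n$ completes the $n$th task. Let $e$ be its union.

By compactness, some structure and assignment $h$ satisfy all the formulas of $e$. By (ii), the range of $h$ is the domain of a substructure $\mathcal U$. By (i), $e$ is an environment for $\mathcal U$, and by (iii), $\mathcal U\models T$. Each $\exists$ sentence true in $\mathcal U$ follows from some $\exists\sigma_n$, so $\mathcal U\le\mathcal S$. But infinitely many initial segments of $e$ lie in $X$, a contradiction. ■

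### 6.2. Proof of Proposition (7)

Suppose that the condition holds, and enumerate the pairs $(\varphi_i,U_i)$ that define the nonempty blocks involved. On $\sigma$, find the least $i$ such that $\exists\sigma$ implies $\varphi_i$ and contradicts no member of $U_i$. Announce the cell that includes the $i$th block. In an environment for $\mathcal S\models T$, a block containing $\mathcal S$ passes this test cofinitely often, and any other block passes it finitely often. So the problem is solved.

Conversely, let $\Psi$ be a total solver that conjectures only cells. The problem is countable because it is solvable. For $\sigma\in SEQ$, consider the block
$$B_\sigma=MOD\bigl(T\cup\{\exists\sigma\}\cup\{\neg\exists\tau\mid\tau\supseteq\sigma,\ \Psi(\tau)\ne\Psi(\sigma)\}\bigr).$$
Each member of $B_\sigma$ has an environment extending $\sigma$, on which $\Psi$ converges to $\Psi(\sigma)$. Hence $B_\sigma\subseteq\Psi(\sigma)$. Now apply Lemma (5) to the set $X$ of sequences at whose last step $\Psi$ changes its conjecture. It shows that every model of $T$ lies in some $B_\sigma$. ■

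### 6.3. Proof of Lemma (9)

(a) Begin with $T$, $\varphi$, and the $\forall$ sentences true in $\mathcal S$. For $i=0,1,\dots$ in turn, add $\neg\varepsilon_i$ if consistency is preserved. The resulting theory $T'$ is consistent and decides every $\varepsilon_i$. Let $\mathcal C\models T'$. Then $\mathcal C\le\mathcal S$. Any member of ${\downarrow}\mathcal C$ that satisfies $\varphi$ is a model of $T'$, hence belongs to $[\mathcal C]$.

(b) Fix $\varphi$, and let $E\subseteq2^N$ consist of the sets $\{i\mid\mathcal S\models\varepsilon_i\}$ with $\mathcal S\models T\cup\{\varphi\}$. By compactness, $E$ is closed. For each $i$, the set of $x\in E$ such that $i\in x-y$ for some $y\in E$ with $y\subseteq x$ is the projection of a compact set, hence closed. So the $\subseteq$-minimal members of $E$ form a $G_\delta$ set, which is countable or of size $\mathfrak c$. They correspond bijectively to the atoms of models frugal for $\varphi$. There are only countably many $\varphi$. ■

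### 6.4. Proof of Theorem (11)

Part (c) is now quick. There are $\mathfrak c$ atoms, each is a cell of a solvable problem over $T$, and no scientist solves uncountably many of them. So $\mathit{overload}(T)\le\aleph_1$ and $\mathit{staff}(T)\ge\mathfrak c$. Equality follows from Lemma (3) and the fact that there are at most $\mathfrak c$ solvable problems over $T$.

For the rest of this subsection, $T$ has countably many atoms. Fix a list $\mathcal D_0,\mathcal D_1,\dots$ of frugal models in which every atom is represented infinitely often.

Given $g\in N^N$, we define a scientist $\Psi_g$. Say that $\sigma$ *licenses* $j$ if $j\le length(\sigma)$ and $\exists\sigma$ implies every $\varepsilon_i$ with $i<g(j)$ that is true in $\mathcal D_j$. The *fit* of a licensed $j$ is the greatest $m\le j$ such that $\sigma[m]$ is for $\mathcal D_j$. Put $\Psi_g(\sigma)=[\mathcal D_j]$, where $j$ is the least licensed index of greatest fit. If no index is licensed, $\Psi_g(\sigma)$ is undefined.

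(17) CLAIM: Let $e$ be an environment for $\mathcal S\models T$. The index $j_k$ chosen by $\Psi_g$ on $e[k]$ is defined for cofinitely many $k$, and:

(a) $\mathcal D_{j_k}\le^{g(j_k)}\mathcal S$;

(b) $j_k\to\infty$;

(c) each $\exists$ sentence true in $\mathcal S$ is true in $\mathcal D_{j_k}$ for cofinitely many $k$.

*Proof:* Part (a) holds for every licensed index. Given $m$, Lemma (9)a yields $j\ge m$ such that $\mathcal D_j\le\mathcal S$ and $e[m]$ is for $\mathcal D_j$. From some point on, $j$ is licensed and has fit at least $m$. Thereafter $j_k$ is defined, $j_k\ge m$, and $e[m]$ is for $\mathcal D_{j_k}$. This gives (b) and (c). ■

Parts (a) and (b) of the theorem follow from the next three lemmas.

(18) LEMMA: $\mathit{overload}(T)\ge\mathfrak b$ and $\mathit{staff}(T)\le\mathfrak d$.

*Proof:* Let $B=MOD(T\cup\{\varphi\}\cup U)$ be a nonempty block. If $\mathcal D_j\not\models U$, let $h(j)$ exceed the index of an $\exists$ sentence that is true in $\mathcal D_j$ and contradicts $U$. Otherwise let $h(j)=0$. Then $\mathcal S\in B$ and $\mathcal D_j\le^{h(j)}\mathcal S$ together imply $\mathcal D_j\models U$. By Claim (17), $\Psi_g$ solves $B$ whenever $h\le^*g$.

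Countable sets of functions are bounded. So by Proposition (7), for each solvable $\mathbf P$ over $T$ there is $h_{\mathbf P}$ such that $\Psi_g$ solves $\mathbf P$ whenever $h_{\mathbf P}\le^*g$. Both inequalities follow. ■

(19) LEMMA: If no scientist is universal for $T$, then $T$ has a snare.

*Proof:* Call $\mathcal S\models T$ *$g$-safe* if there is an $\exists$ sentence $\varphi$, true in $\mathcal S$, such that for cofinitely many $j$:
$$\text{if }\mathcal D_j\models\varphi\text{ and }\mathcal D_j\le^{g(j)}\mathcal S,\text{ then }\mathcal D_j\le\mathcal S.$$
Call a class *tame* if there is one $g$ for which all its members are $g$-safe, and *wild* otherwise. If $g\le^*g'$ then $g$-safe models are $g'$-safe. Hence a countable union of tame classes is tame.

By Claim (17), in an environment for a $g$-safe model $\mathcal S$ we eventually have $\mathcal D_{j_k}\le\mathcal S$. The conjectures of $\Psi_g$ then eventually lie in any given block containing $\mathcal S$. If $MOD(T)$ were tame, some $\Psi_g$ would thus be universal, by Proposition (7). So $MOD(T)$ is wild.

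Call a class *simple* if it has the form $MOD(T\cup\{\beta\})$, with $\beta$ a boolean combination of $\exists$ sentences. We construct wild, simple classes $K_s$ such that each $\varepsilon_i$ with $i<length(s)$ has constant truth value on $K_s$. Start with $K_\emptyset=MOD(T)$. Given $K_s$, let $\varphi_s$ be the conjunction of the $\varepsilon_i$ with $i<length(s)$ that are true on $K_s$. Put
$$W_{j,n}=\{\mathcal S\in K_s\mid\mathcal D_j\le^n\mathcal S\text{ and }\mathcal D_j\not\le\mathcal S\}.$$

We claim that for some $j$ with $\mathcal D_j\models\varphi_s$, the class $W_{j,n}$ is wild for every $n$. Otherwise, choose $g$ so that $W_{j,g(j)}$ is tame whenever $\mathcal D_j\models\varphi_s$. Every member of $K_s$ outside these classes is $g$-safe, as witnessed by $\varphi_s$. Then $K_s$ is a countable union of tame classes, a contradiction.

Fix such a $j$ and put $\mathcal C_s=\mathcal D_j$. Each $W_{j,n}$ is a countable union of simple classes on which $\varepsilon_{length(s)}$ has constant truth value. To see this, divide it according to that truth value and to the first $\exists$ sentence true in $\mathcal D_j$ but false in $\mathcal S$. One of these classes is wild, and we take it to be $K_{s*n}$.

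Wild classes are nonempty, so compactness yields $\mathcal S_f\in\bigcap_kK_{f[k]}$ for each $f$. Condition (10)a holds because $\mathcal S_f\in K_{f[k+1]}$. If $\varepsilon_i$ is true in $\mathcal S_f$, then it is a conjunct of $\varphi_{f[k]}$ for all $k>i$. This gives (10)b. ■

(20) LEMMA: If $T$ has a snare, then $\mathit{overload}(T)\le\mathfrak b$ and $\mathit{staff}(T)\ge\mathfrak d$.

*Proof:* Let $F$ be the set of $f$ such that $f(k)\ge k$ for all $k$. For $f\in F$, let $\mathbf P_f$ have as cells ${\downarrow}\mathcal S_f$, the atoms $[\mathcal C_{f[k]}]$ for $k\in N$, and the remainder $R$ of $MOD(T)$ if it is nonempty. By (10)a these atoms are disjoint from ${\downarrow}\mathcal S_f$, so $\mathbf P_f$ is a problem.

We check that it is solvable. Let $\mathcal U\in R$. Some $\varepsilon_i$ is true in $\mathcal U$ and false in $\mathcal S_f$. By (10)a, it is false in $\mathcal C_{f[k]}$ for all $k>i$. For each $k\le i$, some $\exists$ or $\forall$ sentence is true in $\mathcal U$ and false in $\mathcal C_{f[k]}$. Together with $\varepsilon_i$, these finitely many sentences define a block that contains $\mathcal U$ and is included in $R$. Only countably many blocks are finitely defined over $T$. So $R$ is a countable union of blocks, and Proposition (7) applies.

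It now suffices to show:

(21) For every scientist $\Psi$, the set $\{f\in F\mid\Psi\text{ solves }\mathbf P_f\}$ is bounded.

Indeed, $F$ has an unbounded subset of size $\mathfrak b$, which gives the first inequality. And if each $\mathbf P_f$ is solved by a member of some set of scientists, then their bounds form a dominating set. This gives the second.

To prove (21), let $\sigma\in SEQ$ and $s$ be given. If possible, choose $\tau_{\sigma,s}\supseteq\sigma$ for $\mathcal C_s$ with $\emptyset\ne\Psi(\tau_{\sigma,s})\subseteq[\mathcal C_s]$, and let $n(\sigma,s)$ be an index of the sentence $\exists\tau_{\sigma,s}$. Otherwise let $n(\sigma,s)=0$.

Suppose that $\Psi$ solves $\mathbf P_f$. Then $\Psi$ solves ${\downarrow}\mathcal S_f$. So Lemma (5) yields $\sigma$ for $\mathcal S_f$ such that $\emptyset\ne\Psi(\tau)\subseteq{\downarrow}\mathcal S_f$ for every $\tau\supseteq\sigma$ that is for $\mathcal S_f$. By (10)b, there is $k_0$ such that $\sigma$ is for $\mathcal C_{f[k]}$ whenever $k\ge k_0$.

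For such $k$, the sequence $\tau_{\sigma,f[k]}$ exists, because $\Psi$ solves $[\mathcal C_{f[k]}]$. It is not for $\mathcal S_f$, because this atom is disjoint from ${\downarrow}\mathcal S_f$. Hence (10)a implies
$$f(k)\le n(\sigma,f[k])\quad\text{for all }k\ge k_0.$$
So $f$ is a branch of a finitely branching tree that depends only on $\Psi$, $\sigma$ and $f[k_0]$. The branches of such a tree have a common bound, and for fixed $\Psi$ there are countably many trees. This proves (21), hence the lemma and Theorem (11). ■

### 6.5. Proof of Theorem (12)

Three observations will serve here and in Section 6.6.

First, suppose that $T$ is a set of $\forall$ sentences and $\mathcal C$ is frugal for $\varphi$. Then $\mathcal C\approx\mathcal C'$, where $\mathcal C'$ is the substructure generated by a nonempty finite set containing witnesses for $\varphi$. The same holds for fields, with $\mathcal C'$ the subfield generated. In cases (a)–(d) there are countably many finitely generated models up to isomorphism (for rings and fields, by Hilbert's basis theorem). So there are countably many atoms.

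Second, if **Sym** is finite, then no $\mathcal C_s$ in a snare is $\approx$ to a finite structure. For otherwise a single $\exists$ sentence true in $\mathcal C_s$ would guarantee $\mathcal C_s\le\mathcal S_f$. This contradicts (10)a when $f$ extends $s$ by a large enough number.

Third, snares can be built from chains.

(22) OBSERVATION: Let $\mathcal A_s\subseteq\mathcal C_s$ be models of the $\forall\exists$ theory $T$, with $\mathcal A_s\subseteq\mathcal A_{s*n}$ for all $s,n$. Put $\mathcal S_f=\bigcup_k\mathcal A_{f[k]}$. Then the $\mathcal C_s$ and $\mathcal S_f$ form a snare, provided that for all $s,n,f,k$:

(i) $\mathcal C_s\le^n\mathcal A_{s*n}$;

(ii) $\mathcal C_s$ is frugal;

(iii) $\mathcal C_{f[k]}\not\le\mathcal S_f$.

Indeed, $\mathcal S_f\models T$ since $\forall\exists$ sentences are preserved by unions of chains. Conditions (i) and (iii) give (10)a. An $\exists$ sentence true in $\mathcal S_f$ holds in cofinitely many $\mathcal A_{f[k]}$, which gives (10)b.

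In what follows, $k=length(s)$.

#### 6.5.1. Cases (a) and (b)

Case (a) follows from the first two observations and Theorem (11)a.

Suppose there were a snare for abelian groups. By the same observations, each $\mathcal C_s$ is $\approx$ to an infinite, finitely generated group, hence has unbounded exponent. Write $\mathcal C_\emptyset\approx A\oplus\mathbb Z^r$ with $A$ finite. Choose $f$ so that $f(k)$ exceeds the indices of the sentences $\exists x\,(k!\,x\ne0)$ and "$A$ is embeddable." By (10)a, $\mathcal S_f$ contains a copy of $A$ and has unbounded exponent.

Any finitely many nontrivial integer linear relations are avoided by $x,Mx,\dots,M^{r-1}x$, provided that $M$ and then the order of $x$ are large enough. By compactness, an elementary extension of $\mathcal S_f$ contains $\mathbb Z^r$, hence $A\oplus\mathbb Z^r$. So $\mathcal C_\emptyset\le\mathcal S_f$, contradicting (10)a.

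#### 6.5.2. Commutative rings

Let $I^+=\mathbb Z\oplus I$ be the result of adjoining a new unit to the ring $I$. Let $p_0,p_1,\dots$ be the primes, and write $p=p_k$. Starting from $I_\emptyset=0$, put
$$\mathcal A_s=I_s^+,\qquad\mathcal C_s=(I_s\oplus\mathbb F_p[t])^+,\qquad I_{s*n}=I_s\oplus\mathbb F_p[t]/(t^m).$$
Here $m\geq 1$ is chosen large enough for (22)i. This is possible because reduction modulo $t^m$ is a homomorphism, and for large $m$ it is injective on any given finite subset of $\mathcal C_s$.

For (22)ii, let $\varphi$ say that the finite ring $I_s$ is embeddable (units being disregarded), and that there are $w,x$ with
$$w^2=w,\qquad pw=0,\qquad wx=x,\qquad x^p\ne x.$$
In $\mathcal C_s$, the pairs of this kind consist of the unit of $\mathbb F_p[t]$ and a nonconstant polynomial. So every such pair satisfies $w\,h(x)\ne0$, for each integer polynomial $h$ that is nonzero modulo $p$. These facts are expressed by $\forall$ sentences, as is the fact that $1$ has infinite additive order.

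Hence any $\mathcal U\in{\downarrow}\mathcal C_s$ that satisfies $\varphi$ contains copies of $\mathbb Z$, $I_s$ and $\mathbb F_p[t]$. The last two have coprime additive exponents, so their sum is direct and they annihilate each other. That sum is a torsion group, so it meets $\mathbb Z\cdot1$ trivially. Thus $\mathcal C_s$ embeds in $\mathcal U$.

For (22)iii, note that $px=0$ has infinitely many solutions in $\mathcal C_s$, but only finitely many in $\mathcal S_f$ when $f$ extends $s$.

#### 6.5.3. Fields

We rely on the following theorem of Vojta [19, Corollary 0.3].

(23) FACT: Let $\Gamma$ be a curve of genus $\gamma$ over a number field $K$, let $\pi:\Gamma\to\mathbb P^1$ be a nonconstant morphism over $K$, and let $\nu$ be a positive integer with $\gamma-1>(\nu-1)\deg\pi$. Then only finitely many algebraic points $P$ of $\Gamma$ satisfy both $[K(P):K]\le\nu$ and $K(\pi(P))=K(P)$.

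Fix primes $11\le q_0<q_1<\cdots$. Let $\Phi_i(x)=1+x+\dots+x^{q_i-1}$, and let $\Gamma_i$ be the curve $y^2=\Phi_i(x)$. Its genus is $(q_i-3)/2\ge4$. So (23) applies to its smooth projective model, with $\pi=x$ and $\nu=2$. In particular, the set $\Gamma_i(K)$ of affine points over any number field $K$ is finite.

Start from $\mathcal A_\emptyset=\mathbb Q$. Suppose that $\mathcal A_s=K=\mathbb Q(\sqrt{d_0},\dots,\sqrt{d_{k-1}})$ for positive integers $d_i$. Let $\mathcal C_s$ be the function field $K(x,y)$ of $\Gamma_k$. We need to specialize it without creating points on the earlier curves.⁶

⁶ This is a form of diophantine stability, in the terminology of [14].

(24) CLAIM: For infinitely many positive integers $a$, the field $L=K(\sqrt{\Phi_k(a)})$ satisfies $\Gamma_i(L)=\Gamma_i(K)$ for all $i<k$.

*Proof:* Call a quadratic extension of $K$ *exceptional* if some $\Gamma_i$ with $i<k$ has a point $(x,y)$ over it with $x\notin K$. By (23) there are finitely many exceptional extensions.

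Let $M=8\,q_0\cdots q_k\,d_0\cdots d_{k-1}$. Choose $r$ prime to $M$ with $r\equiv1\pmod{q_k}$ and $r\equiv2\pmod{q_i}$ for $i<k$. By Dirichlet's theorem, there is a prime $\ell\equiv r^2\pmod M$ that ramifies (over $\mathbb Q$) in no exceptional extension.

Now $\ell\equiv1\pmod8$, and $\ell$ is a square modulo every odd prime factor of $M$. By quadratic reciprocity, every prime factor of $M$ is a nonzero square modulo $\ell$. Hence $K$ embeds in $\mathbb Q_\ell$. Let $v$ be the resulting integer-valued valuation on $K$.

For $i<k$ we have $\ell\equiv4\not\equiv0,1\pmod{q_i}$, so $\Phi_i$ has no root modulo $\ell$. Since $\Phi_i$ is monic of even degree, $v(\Phi_i(x))$ is even for every $x\in K$. In contrast, $\ell\equiv1\pmod{q_k}$, so $\Phi_k$ has a simple root modulo $\ell$. Hence there are infinitely many positive integers $a$ such that $d=\Phi_k(a)$ has $v(d)=1$.

For such $a$, the prime $\ell$ ramifies in $L=K(\sqrt d)$, so $L$ is not exceptional. Thus for $i<k$, any $(x,y)\in\Gamma_i(L)$ has $x\in K$. If $y\notin K$, then $y=c\sqrt d$ for some nonzero $c\in K$, and $v(\Phi_i(x))$ is odd. This is impossible. ■

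Consider the $\varepsilon_i$ with $i<n$ that hold in $\mathcal C_s$. Their witnesses, along with inverses of the finitely many elements that these sentences require to be nonzero, lie in $K[x,y,1/h(x)]$ for some nonzero $h\in K[x]$. Choose $a$ as in (24) with $h(a)\ne0$, and put $\mathcal A_{s*n}=K(\sqrt{\Phi_k(a)})$. The homomorphism that sends $(x,y)$ to $(a,\sqrt{\Phi_k(a)})$ gives (22)i.

For (22)ii, let $\varphi$ say that the minimal polynomial of a primitive element of $K$ has a root, and that $\Gamma_k$ has more than $card(\Gamma_k(K))$ points. This is true in $\mathcal C_s$. Let $\mathcal U\in{\downarrow}\mathcal C_s$ satisfy $\varphi$. Then $\mathcal U$ has characteristic $0$, and we may assume that $K\subseteq\mathcal U$.

If $z\in\mathcal U$ is algebraic over $\mathbb Q$, then its minimal polynomial has a root in $\mathcal C_s$. That root lies in $K$, which is algebraically closed in $\mathcal C_s$. Since $K$ is normal over $\mathbb Q$, it follows that $z\in K$. So any point in $\Gamma_k(\mathcal U)-\Gamma_k(K)$ has a transcendental first coordinate, and generates a copy of $\mathcal C_s$ over $K$. Thus $\mathcal C_s$ is frugal for $\varphi$.

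For (22)iii, let $f$ extend $s$. By construction $\Gamma_k(\mathcal S_f)=\Gamma_k(\mathcal A_{f[k+1]})$, which is finite. So some nonzero integer polynomial $\mu$ vanishes at the first coordinates of all these points. The sentence $\exists x\exists y\,(y^2=\Phi_k(x)\wedge\mu(x)\ne0)$ is then true in $\mathcal C_s$ and false in $\mathcal S_f$.

#### 6.5.4. Groups

Ivanov and Storozhev [8] construct $\mathfrak c$ nonabelian varieties of groups, any two of which intersect in the variety of abelian groups. (They credit an earlier family of a similar kind to Kozhevnikov.) The countable nonabelian members of each variety form a nonempty block. These blocks are pairwise disjoint, and each includes an atom. So Theorem (11)c applies. ■

### 6.6. Proof of Theorem (14)

Part (a) is an instance of Theorem (12)a.

(b) Call the function symbol $u$. A finitely generated structure is determined by saying, for each generator in turn (constants included), whether and where its forward orbit first meets itself or an earlier orbit. So there are countably many such structures, hence countably many atoms.

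Let $Z_k$ have domain $N\cup\{a,b\}$, with $u(i)=i+1$, $u(a)=1$ and $u(b)=k+2$. For $m>k+2$, let $Z_k^m$ be the quotient that identifies all numbers from $m$ on. Let $\mathcal A_\emptyset$ be a single point, which interprets all constants. Put $\mathcal C_s=\mathcal A_s\sqcup Z_k$ and $\mathcal A_{s*n}=\mathcal A_s\sqcup Z_k^m$. As in Section 6.5.2, we take $m$ large enough for (22)i.

For (22)ii, let $\varphi$ say that $\mathcal A_s$ is embeddable, and that there are $x,a,b$ such that the orbit of $x$ has more elements than $\mathcal A_s$ and
$$a\ne x,\qquad ua=ux,\qquad b\ne u^{k+1}x,\qquad ub=u^{k+2}x.$$
In any member of ${\downarrow}\mathcal C_s$, an orbit that large is infinite. So $x,a,b$ generate a copy of $Z_k$ disjoint from the copy of $\mathcal A_s$, and $\mathcal C_s$ is embeddable.

For (22)iii, let $f$ extend $s$, and let $Z_k^m$ be the component added to $\mathcal A_s$ along $f$. Call a point with two preimages a *junction*. In $\mathcal C_s$ there is a junction $z$ such that $u^{k+1}z$ is a junction whose orbit has more than $m$ elements. This is an $\exists$ sentence. In $\mathcal S_f$, the only junctions not fixed by $u$ are the points $1$ and $i+2$ in the quotient of $Z_i$, for $i\in N$. So a witness would have to lie in $Z_k^m$, where the orbit is too short.

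(c) It suffices to find uncountably many consistent, pairwise contradictory sets of $\forall$ sentences. If there are infinitely many constants, decide the equations $c_{2n}=c_{2n+1}$ in all possible ways. If there are infinitely many predicates, declare each one full or empty in all possible ways.

In the remaining cases there is a function symbol $F$, and either there is a predicate $R$, or there is a second function symbol $G$, or $F$ has arity at least $2$. Put $u(x)=F(x,\dots,x)$. Let $H(x)$ be, respectively,
$$R(x,\dots,x),\qquad G(x,\dots,x)=x,\qquad\text{or}\qquad F(u(x),x,\dots,x)=x.$$
On the domain $\mathbb Z$ we can make $u$ the successor function while $H$ defines any set we please.

For real $r\in(0,1)$, let $U_r$ consist of the $\forall$ sentences, one for each $n$, asserting that for all $x$ the number of $i<n$ with $H(u^ix)$ is within $1$ of $rn$. Then $U_r$ is satisfied when $H$ defines $\{i\mid\lfloor(i+1)r\rfloor>\lfloor ir\rfloor\}$. Distinct values of $r$ give contradictory sets. ■

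### 6.7. Proof of Theorem (16)

Proposition (7) is not available here. We use instead the tip-offs of [13, Example (34) and Proposition (40)].

(25) FACT: Let $P$ be a cell of a solvable problem over any theory $T$. There are countably many sets of $\forall$ formulas, each set having finitely many free variables, such that a model of $T$ lies in $P$ iff one of the sets is satisfiable in it.

#### 6.7.1. The theory

A *slalom* is a sequence $S$ of sets $S(m)\subseteq\{j\in N\mid j<(m+2)^m\}$. Inclusion of slaloms is coordinatewise. For $k\in N$, let $Y_k$ be the set of slaloms with $card(S(m))\le(m+2)^k$ for all $m$. Let $Y_\infty$ be the set of all slaloms.

The vocabulary has a binary predicate $R$, unary predicates $L_0,L_1,\dots$, and unary predicates $H_{m,j}$ for $j<(m+2)^m$. The $H_{m,j}$ are called *colors*. The slalom *of* a structure is given by $S(m)=\{j\mid H_{m,j}\text{ is empty}\}$. The theory $T^*$ says the following.

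(a) $R$ is symmetric and irreflexive, each element has at most one $R$-partner, and partners satisfy the same unary predicates. The domain thus divides into *couples* and *singles*.

(b) $L_0\supseteq L_1\supseteq\cdots$. The *level* of an element is the number of $L_i$ that it satisfies, possibly $\infty$.

(c) The colors are pairwise disjoint, and each is empty or infinite. Colored elements have partners and have level $0$. There are infinitely many uncolored couples of each finite level.

(d) For each $i$, if some single satisfies $L_{i+1}$ then every single satisfies $L_i$.

(e) For each $k\in N$, if there is a single of level $k$ then the slalom of the structure lies in $Y_k$.

(f) There is a single.

Clauses (a)–(e) are expressed by $\forall\exists$ sentences, and (f) by one $\exists\forall$ sentence. By (d), the singles of a model have levels that are all finite or all infinite.

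For $k\le\infty$ and $S\in Y_k$, let $\mathcal M(k,S)$ be the model consisting of one single of level $k$, infinitely many uncolored couples of each finite level, and infinitely many couples of each color $H_{m,j}$ with $j\notin S(m)$. We regard it as the substructure of $\mathcal M(k,\emptyset)$ that results from deleting the colors listed in $S$. Here $\emptyset$ is the everywhere empty slalom.

Given $\sigma\in SEQ$, let $v_\sigma$ be the first variable for which $\sigma$ displays no partner. Let $S_\sigma$ be the slalom of colors for which $\sigma$ displays no instance. Along an environment for a model of $T^*$ with slalom $S$, the variable $v_\sigma$ stabilizes on the name of a single. Moreover $S_\sigma\supseteq S$, and each coordinate of $S_\sigma$ eventually equals that of $S$.

#### 6.7.2. The upper bound

For a sequence $x$ with $x(m)<(m+2)^m$, let $P_x$ be the class of models of $T^*$ whose singles have finite level and whose slalom satisfies $x(m)\in S(m)$ for all $m$. This class is nonempty, and together with its complement in $MOD(T^*)$ it forms a solvable problem. Indeed, announce $P_x$ when $\sigma$ shows that $v_\sigma$ has finite level and $x(m)\in S_\sigma(m)$ for all $m$. Otherwise announce the complement.

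If one scientist solved every $P_x$, then some countable set of models with singles of finite level would meet every $P_x$. Let their slaloms be $S_n\in Y_{k_n}$, with $k_n$ finite. Choose distinct numbers $m_n>k_n$, and then $x$ with $x(m_n)\notin S_n(m_n)$ for all $n$. None of the models lies in $P_x$. So $\mathit{overload}(T^*)\le\mathfrak c$.

#### 6.7.3. The lower bound

(26) CLAIM: Let $P$ be a cell of a solvable problem over $T^*$.

(a) If $\mathcal M\in P$ has slalom $S$ and a single of level $k$, then $\mathcal M(k+1,S)\in P$. (Here $\infty+1=\infty$.)

(b) For each $k\le\infty$, the set $\{S\in Y_k\mid\mathcal M(k,S)\in P\}$ is a countable union of sets $Z$, each of which has a number $n_Z$ with the following property. If $S\in Z$, $S\subseteq S'\in Y_k$, and $S'[n_Z]=S[n_Z]$, then $S'\in Z$.

*Proof:* (a) Let $\mathcal N\subseteq\mathcal N'$ be models of $T^*$ with the same slalom, where $\mathcal N$ is closed under the partnerships of $\mathcal N'$. Any $\exists$ formula with parameters from $\mathcal N$ that holds in $\mathcal N'$ also holds in $\mathcal N$. For, the witnesses outside $\mathcal N$ belong to finitely many couples and singles. Each of these can be replaced by an unused couple of $\mathcal N$, or one member of it, that agrees with it on the finitely many predicates in the formula. So by (25), $\mathcal N$ and $\mathcal N'$ lie in the same cell.

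Now $\mathcal M$ contains a copy of $\mathcal M(k,S)$ in this way. If $k$ is finite, then $\mathcal M(k,S)$ and $\mathcal M(k+1,S)$ are both contained in this way in a model with two singles, of levels $k$ and $k+1$. This proves (a).

(b) Take one of the sets $\pi$ given by (25), and a tuple $\bar a$ from $\mathcal M(k,\emptyset)$. Let $Z$ be the set of $S\in Y_k$ such that $\bar a$ lies in $\mathcal M(k,S)$ and satisfies $\pi$ there. These countably many sets have the required union. Let $n_Z$ exceed every $m$ such that a member of $\bar a$ has a color $H_{m,j}$. For $S,S'$ as in the claim, $\mathcal M(k,S')$ is a substructure of $\mathcal M(k,S)$ that contains $\bar a$. So $\bar a$ satisfies $\pi$ in it. ■

Let fewer than $\mathrm{minLc}$ solvable problems over $T^*$ be given. We construct a common solver.

Fix $k\in N$, and let $\mathcal Z_k$ collect the sets $Z\subseteq Y_{k+1}$ that (26)b provides at level $k+1$, for all cells of these problems. There are fewer than $\mathrm{minLc}$ of them. Let $I_k$ be the set of finite initial segments of members of $Y_k$. For $Z\in\mathcal Z_k$ and $t\in I_k$, choose $S_{Z,t}\in Y_k$ extending $t$, taking it from $Z$ if possible. Put
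$$x_Z(m)=\langle S_{Z,t}(m)\mid t\in I_k,\ length(t)\le m\rangle.$$
Then $x_Z(m)$ belongs to the finite set $D_m$ of all tuples, indexed in this way, of subsets of $\{j\mid j<(m+2)^m\}$ with at most $(m+2)^k$ elements. So the $x_Z$ are localized by some $\phi$, as in Definition (15).

For $t\in I_k$, let $G_{k,t}$ be the slalom that extends $t$ and satisfies
$$G_{k,t}(m)=\bigcup\{y_t\mid y\in\phi(m)\}\quad\text{for }m\ge length(t).$$
Since $m(m+2)^k\le(m+2)^{k+1}$, we have $G_{k,t}\in Y_{k+1}$. For each $Z\in\mathcal Z_k$ and all sufficiently long $t$, we have $G_{k,t}\supseteq S_{Z,t}$, and the two agree below $n_Z$. Therefore:

(27) For each $Z\in\mathcal Z_k$ and all sufficiently long $t$ that extend to a member of $Z\cap Y_k$, we have $G_{k,t}\in Z$.

Define $\Psi$ as follows. Suppose that $\sigma$ shows $v_\sigma$ to have finite level $k$, in the sense that it contains $\neg L_kv_\sigma$ and all $L_iv_\sigma$ with $i<k$. Let $t$ be the longest initial segment of $S_\sigma[length(\sigma)]$ that belongs to $I_k$, and put $\Psi(\sigma)=\{\mathcal M(k+1,G_{k,t})\}$. In all other cases put $\Psi(\sigma)=\{\mathcal M(\infty,S_\sigma)\}$.

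Consider an environment for a model with slalom $S$ that lies in a cell $P$ of one of the given problems. Let $k$ be the level of the single on which $v_\sigma$ stabilizes. By (26), $S$ belongs to one of the sets $Z$ associated with $P$ at level $k+1$.

*Case 1:* $k=\infty$. Then eventually $S_\sigma\in Z$, so $\Psi(\sigma)\subseteq P$.

*Case 2:* $k$ is finite. Then $S\in Y_k$. So the length of $t$ tends to infinity, and eventually $t[n_Z]=S[n_Z]$. From then on, the slalom that begins with $t$ and continues like $S$ belongs to $Y_k$ and includes $S$, hence belongs to $Z$. By (27), eventually $G_{k,t}\in Z$, so $\Psi(\sigma)\subseteq P$.

Thus $\Psi$ solves all the given problems, and $\mathit{overload}(T^*)\ge\mathrm{minLc}$. ■
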